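# A sharp duality gap estimate for nonconvex optimization problems via the perturbation approach and persistent homology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an arbitrary optimization problem with $m$ real perturbation parameters. Assume that a relative interior condition holds and that the value of the conjugate dual is not $-\infty$. We prove that the duality gap is at most $\frac{m}{m+1}b_0+b_1+\dots+b_m$, where $b_j$ bounds the persistence of $j$-dimensional homology relative to the sublevel sets of the Lagrangians. No convexity, semicontinuity or compactness is required, and only nearly optimal multipliers have to be examined. The bound is attained for every $m$ and every choice of the $b_j\ge0$. For almost convex problems one may take all $b_j=0$. Together with a supplement for the dual value $-\infty$, this recovers the strong duality theorem of Boţ, Kassay and Wanka. We also show that a proper function on $\mathbb R^m$ with an affine minorant is almost convex exactly when its persistence numbers vanish.

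**Keywords.** almost convex functions, duality gap, perturbation approach, conjugate functions, persistent homology

**AMS subject classification (2020).** 49N15, 90C26, 90C46, 55N31

## 1 Introduction

The perturbation approach assigns a dual problem to every optimization problem, convex or not. How useful this dual is depends on the difference between the two optimal values.

Boţ, Kassay and Wanka [6, Corollary 3.1] proved that this difference is zero, and that the dual has a solution, if the perturbation function $\Phi:\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$ is almost convex and $0\in\operatorname{ri}\operatorname{Pr}_{\mathbb R^m}(\operatorname{dom}\Phi)$. Almost convexity is now usually called near convexity. Huy, Nam and Yen [13] carried the theory over to set-valued constraints. Long, Mordukhovich, Nam and White [15] studied nearly convex value functions in locally convex spaces, and Thieu and Yen [21] compared a nearly convex problem with its closure. An almost convex function can differ from a convex one only on the relative boundary of its domain. Hence the duality theorems which rest on this notion give no information once convexity fails, however slightly, in the interior.

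Two other lines of research do reach such problems. The first replaces convexity by topological assumptions. It includes Debreu's saddle point theorem [8] and the minimax theorems of McClendon [16], König [14] and Ricceri [19]. More recently, Chandrasekaran, Duff, Rodriguez and Shu [7] derived hidden convexity from a continuous selection of optimizers of the Lagrangian. These results give conditions for the gap to vanish. The second line estimates a positive gap for separable problems by means of the Shapley–Folkman lemma. It goes back to Aubin and Ekeland [1] and was refined in [23], [4] and [10].

The present paper gives a gap estimate which needs neither convexity nor separability. The sublevel sets of the Lagrangians may be disconnected and may have holes at every level. What matters is how far the level must be raised to remove each defect. Suppose that these amounts are bounded by $b_0,\dots,b_m$ in the dimensions $0,\dots,m$, in the sense of Definition 2.1. If $0\in\operatorname{ri}\operatorname{conv}\operatorname{Pr}_{\mathbb R^m}(\operatorname{dom}\Phi)$ and $v(D)>-\infty$, we prove that
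$$v(P)-v(D)\le\frac{m}{m+1}\,b_0+b_1+\dots+b_m .$$
For all $b_0,\dots,b_m\ge0$ the right-hand side is exactly the largest gap that can occur. The theorem of [6] belongs to the case $b_0=\dots=b_m=0$, with a separate statement covering $v(D)=-\infty$. This zero case is close in spirit to the topological results above, which we do not claim to contain. The contribution is the quantitative estimate and its optimality, for which we know of no earlier source.

Several ingredients have predecessors. Our numbers come from persistent relative homology [9] and are variants of Usher's boundary depth [24]. In dimension one they are related to Hajek's depth of a local minimum [12]. The construction in Lemma 2.3 is a chain-level relative of selection arguments such as Uspenskij's [25]. Losing one error term per dimension is familiar from the approximate nerve theorem of Govc and Skraba [11]. The factor $m/(m+1)$ arises as in Bohnenblust's inequality between radius and diameter [5].

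Section 2 introduces the persistence numbers and proves the topological lemma on which the estimate rests. Section 3 contains the estimate, its optimality and a characterization of almost convexity. In Section 4 we pass to the Lagrange, Fenchel-Lagrange and Fenchel duals.

## 2 Persistence of sublevel sets: basic properties

### 2.1 Persistence numbers

Homology is singular homology with coefficients in a fixed field. We write $S_j(Z)$ for the $j$-chains of a topological space $Z$. The support $|c|$ of a chain is the union of the images of the simplices occurring in it, and is compact. For a continuous function $\varphi:Z\to\mathbb R$ on a nonempty space and $\alpha\in\mathbb R$, put $Z^\alpha=\{z\in Z:\varphi(z)<\alpha\}$.

**Definition 2.1** *For $j\ge0$, let $\omega_j(\varphi)$ be the infimum of all $b\ge0$ such that the map*
$$H_j(Z,Z^\alpha)\to H_j(Z,Z^{\alpha+b})$$
*is zero for every $\alpha>\inf\varphi$. For $j\ge1$, let $\tau_j(\varphi)$ be the infimum of all $b\ge0$ such that the composition*
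$$H_j(Z,Z^\alpha)\xrightarrow{\ \partial\ }H_{j-1}(Z^\alpha)\to H_{j-1}(Z^{\alpha+b},Z^{\alpha'})$$
*is zero whenever $\alpha\ge\alpha'>\inf\varphi$. The infimum of the empty set is $+\infty$.*

Both conditions remain true when $b$ increases. To express them by chains, let $\alpha\ge\alpha'>\inf\varphi$ and let $a\in S_j(Z)$ satisfy $|\partial a|\subseteq Z^\alpha$.

- If $b>\omega_j(\varphi)$, there is $w\in S_{j+1}(Z)$ with $|a+\partial w|\subseteq Z^{\alpha+b}$.
- If $b>\tau_j(\varphi)$, there is $c\in S_j(Z^{\alpha+b})$ with $|\partial a-\partial c|\subseteq Z^{\alpha'}$.

**Lemma 2.1** *Let $\varphi,\psi:Z\to\mathbb R$ be continuous and let $b\ge0$.*

*(i) $\tau_j(\varphi)\le\omega_j(\varphi)$ for $j\ge1$.*

*(ii) $\omega_0(\varphi)\le b$ if and only if $\inf_C\varphi\le\inf_Z\varphi+b$ for every path component $C$ of $Z$.*

*(iii) If $Z$ is contractible, then $\omega_0(\varphi)=0$. For $j\ge1$, $\omega_j(\varphi)$ is then the infimum of all $b'\geq 0$ such that $\widetilde H_{j-1}(Z^\alpha)\to\widetilde H_{j-1}(Z^{\alpha+b'})$ is zero for every $\alpha>\inf\varphi$.*

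*(iv) If $\varphi\le\psi\le\varphi+b$, then $\omega_j(\psi)\le\omega_j(\varphi)+b$ for all $j$.*

**Proof:** For (i), take $c=a+\partial w$ above. For (ii), the map $H_0(Z,Z^\alpha)\to H_0(Z,Z^{\alpha+b'})$ is surjective, so it is zero exactly when every path component meets $Z^{\alpha+b'}$. Part (iii) follows from the reduced exact sequence of a pair. Part (iv) follows from the inclusions
$$\{\psi<\alpha\}\subseteq\{\varphi<\alpha\}\subseteq\{\varphi<\alpha+b'\}\subseteq\{\psi<\alpha+b'+b\}.\qquad\blacksquare$$

Thus, on a contractible space, $\omega_1$ is the rise in level needed to connect any two points of a sublevel set. Likewise $\omega_2$ is the rise needed to fill any one-dimensional cycle, and so on.

A set $C\subseteq\mathbb R^n$ is *almost convex* if $\operatorname{cl}C$ is convex and $\operatorname{ri}(\operatorname{cl}C)\subseteq C$. A function is almost convex if its epigraph is. For a nonempty almost convex set, $\operatorname{ri}C=\operatorname{ri}(\operatorname{cl}C)$ is convex and dense in $\operatorname{cl}C$, and
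$$(1-t)\operatorname{cl}C+t\operatorname{ri}C\subseteq\operatorname{ri}C\qquad(0<t\le1);\tag{1}$$
see [6, Lemmas 2.1 and 2.2].

**Lemma 2.2** *Let $Z\subseteq\mathbb R^n$ be nonempty and almost convex, and let $\varphi$ be the restriction of an affine function to $Z$. Then $H_j(Z,Z^\alpha)=0$ for all $j$ and all $\alpha>\inf\varphi$. In particular, all $\omega_j(\varphi)$ and $\tau_j(\varphi)$ vanish.*

**Proof:** By density, $Z^\alpha$ contains a point of $\operatorname{ri}Z$. By (1), both $Z$ and $Z^\alpha$ are star-shaped about this point. ■

### 2.2 A lemma on the existence of zeros

The following lemma will produce feasible points of the primal problem. For a continuous map $\pi:Z\to\mathbb R^m$, $m\ge1$, and $t\in\mathbb R^m$, write
$$N(t)=\{z\in Z:\langle t,\pi(z)\rangle>0\}.$$

**Lemma 2.3** *Let $B\subseteq\mathbb R^m$ be a compact convex polytope with $0\in\operatorname{int}B$. Let $\Sigma\subseteq B$ be compact, possibly empty, and let $z_0\in Z$. For $t\in B$, let*
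$$\emptyset=F_{-1}(t)\subseteq F_0(t)\subseteq\dots\subseteq F_m(t)\subseteq Z$$
*be sets with the following properties.*

*(a) The set $\{(t,z):z\in F_j(t)\}$ is open in $B\times Z$ for $0\le j<m$, and $z_0\in F_0(t)$ for $t\in\Sigma$.*

*(b) The map $H_j(Z,F_{j-1}(t))\to H_j(Z,F_j(t))$ is zero for $t\in B$ and $0\le j<m$.*

*(c) $F_{m-1}(t)\subseteq N(t)$ for $t\in\operatorname{bd}B$.*

*(d) If $t\in(\operatorname{int}B)\setminus\Sigma$, $a\in S_m(Z)$ and $|\partial a|\subseteq F_{m-1}(t)$, then there is $c\in S_m(F_m(t))$ with $|\partial a-\partial c|\subseteq N(t)$.*

*Then $\pi(z)=0$ for some $t\in\operatorname{int}B$ and some $z\in F_m(t)$.*

**Proof:** Assume the contrary and put $O=\mathbb R^m\setminus\{0\}$. Then $\pi$ maps $F_m(t)$ into $O$ for $t\in\operatorname{int}B$. By (c), it maps $F_{m-1}(t)$ into $O$ for every $t\in B$.

Let $T$ be a rectilinear triangulation of $B$, with simplicial chains $C_i(T)$ and fundamental chain $[B]\in C_m(T)$. Call a simplex *inner* if it is not contained in $\operatorname{bd}B$. After orienting the simplices, we write an element of $C_i(T)\otimes S_j(Z)$ as $a=\sum_\sigma\sigma\otimes a(\sigma)$. The operators $\partial'=\partial\otimes1$ and $\partial''=1\otimes\partial$ commute. We use three notions:

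- $a\equiv a'$ means that $a(\sigma)=a'(\sigma)$ for all inner $\sigma$;
- $a$ is *carried by $F_k$* if $|a(\sigma)|\subseteq F_k(t)$ for all $\sigma$ and all $t\in\sigma$;
- $a$ *avoids $\Sigma$* if $a(\sigma)=0$ whenever $\sigma$ meets $\Sigma$.

All three are preserved by $\partial'$, by $\partial''$ and by barycentric subdivision in the first factor. Whenever we subdivide $T$, we also subdivide all chains constructed so far.

*Step 1.* Put $a_0=[B]\otimes z_0$. For $j=0,\dots,m-1$ we construct $c_j\in C_{m-j}(T)\otimes S_j(Z)$ and $w_j\in C_{m-j}(T)\otimes S_{j+1}(Z)$ with
$$c_j\equiv a_j+\partial''w_j,\qquad a_{j+1}:=\partial'w_j .\tag{2}$$
We require that $c_j$ be carried by $F_j$ and vanish on the simplices of $\operatorname{bd}B$, and that $w_j$ avoid $\Sigma$.

Note that $\partial'a_0\equiv0$, and that $\partial'a_j=0$ for $j\ge1$. Therefore (2) implies
$$\partial''a_{j+1}\equiv\partial'c_j .\tag{3}$$

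Suppose that $a_j$ has been obtained, where $j<m$. Let $\sigma$ be an inner $(m-j)$-simplex and let $t\in\sigma$. Then $|\partial a_j(\sigma)|\subseteq F_{j-1}(t)$, trivially if $j=0$ and by (3) otherwise. By (b) there is a chain $w$ with $|a_j(\sigma)+\partial w|\subseteq F_j(t)$. By (a) and compactness of the support, the same $w$ works for all parameters near $t$.

Apply the Lebesgue number lemma on each of the finitely many $\sigma$, and subdivide $T$ sufficiently often. A new inner $(m-j)$-simplex $\sigma'$ either lies in an old one $\sigma$ and has coefficient $\pm a_j(\sigma)$, or has coefficient zero. Hence we can choose $w_j(\sigma')$ such that
$$c_j(\sigma'):=a_j(\sigma')+\partial w_j(\sigma')$$
is supported in $F_j(t)$ for all $t\in\sigma'$.

If $\sigma'$ meets $\Sigma$, we can take $w_j(\sigma')=0$. For $j=0$ this holds once the subdivision is fine enough, because $z_0\in F_0(t)$ for all $t$ in a neighbourhood of $\Sigma$. For $j\ge1$ it holds because $a_j=\partial'w_{j-1}$ avoids $\Sigma$. On the simplices of $\operatorname{bd}B$ we set $c_j$ and $w_j$ equal to zero. This completes the construction.

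*Step 2.* For $j<m$ put $\gamma_j=(1\otimes\pi_\#)c_j\in C_{m-j}(T)\otimes S_j(O)$. We now define $\gamma_m\in C_0(T)\otimes S_m(O)$.

Let $t\notin\Sigma$ be an inner vertex. By (3), assumption (d) applies to $a=a_m(t)$ and gives a chain $c$. The reduced cycle $\pi_\#(\partial a-\partial c)$ lies in the convex set $\{y:\langle t,y\rangle>0\}\subseteq O$, so it bounds a chain $c'$ there. (For $t=0$ the cycle is zero and we take $c'=0$.) Put $\gamma_m(t)=\pi_\#c+c'$, so that $\partial\gamma_m(t)=\pi_\#\partial a_m(t)$. At all other vertices put $\gamma_m(t)=0$.

Since $a_m$ avoids $\Sigma$, relations (2) and (3) give
$$e_j:=\partial'\gamma_j-\partial''\gamma_{j+1}\equiv0\qquad(0\le j<m).$$
For $\sigma\subseteq\operatorname{bd}B$ we have $e_j(\sigma)=(\partial'\gamma_j)(\sigma)$. Thus (c) yields
$$\langle t,y\rangle>0\qquad\text{for all }t\in\sigma,\ y\in|e_j(\sigma)|.\tag{4}$$

*Step 3.* Give $\mathcal M=C(T)\otimes S(O)$ its usual differential $\delta$, which equals $\partial'+(-1)^i\partial''$ on $C_i(T)\otimes S_j(O)$. Put $\theta_0=1$, $\theta_{j+1}=(-1)^{m-j}\theta_j$ and $\gamma=\sum_{j=0}^m\theta_j\gamma_j$. Then
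$$e:=\delta\gamma=\sum_{j=0}^{m-1}\theta_je_j .$$
Let $\mathcal A\subseteq\mathcal M$ be the subcomplex spanned by those $\sigma\otimes s$ for which $\sigma\subseteq\operatorname{bd}B$, $s$ is a singular simplex, and $\langle t,y\rangle>0$ on $\sigma\times|s|$. By (4), $e$ is a cycle of $\mathcal A$.

Order the vertices of $T$, so that simplicial chains become affine singular chains. Let $\operatorname{aug}$ be the augmentation, taken to be zero in positive degrees. Consider the chain maps
$$\chi:\mathcal A\to S(O),\quad\sigma\otimes s\mapsto\operatorname{aug}(s)\,\sigma,\qquad\qquad\psi:\mathcal M\to S(O),\quad\sigma\otimes s\mapsto\operatorname{aug}(\sigma)\,s .$$
Both preserve augmentation, and both send a generator $\sigma\otimes s$ of $\mathcal A$ to a chain in $\operatorname{conv}(\sigma\cup|s|)$. This convex set lies in $O$. Indeed, each of its points has the form $\lambda t+(1-\lambda)y$ with $t\in\sigma$, $y\in\operatorname{conv}|s|$ and $\lambda\in[0,1]$, and so has a positive scalar product with $t$.

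These convex sets decrease on passing to faces. By the acyclic carrier theorem, two augmentation-preserving chain maps with a common acyclic carrier are chain homotopic [17, §13]. Hence $\chi(e)$ is homologous in $O$ to $\psi(e)=\partial\psi(\gamma)$, and so $\chi(e)$ is a boundary in $O$. On the other hand, $(1\otimes\operatorname{aug})\gamma_0=[B]$ by (2). Therefore
$$\chi(e)=(1\otimes\operatorname{aug})e_0=\partial[B],$$
which is nonzero in $H_{m-1}(O)$. This is a contradiction. ■

## 3 The duality gap for general optimization problems

Let $X$ be a nonempty topological space, let $m\ge1$, and let $\Phi:X\times\mathbb R^m\to\overline{\mathbb R}$ be any function with nonempty domain. Its infimal value function is $h(y)=\inf_{x\in X}\Phi(x,y)$. We consider the problems
$$(P)\quad\inf_{x\in X}\Phi(x,0),\qquad\qquad(D)\quad\sup_{p\in\mathbb R^m}d(p),\quad\text{where } d(p)=-h^*(p).$$
For $X=\mathbb R^n$ one has $d(p)=-\Phi^*(0,p)$, so this is the pair studied in [6]. The optimal values satisfy $v(D)=h^{**}(0)\le h(0)=v(P)$.

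Give $E=\operatorname{epi}\Phi\subseteq X\times\mathbb R^m\times\mathbb R$ the subspace topology, and define on $E$
$$\pi(x,y,r)=y,\qquad\ell_p(x,y,r)=r-\langle p,y\rangle .$$
We call the functions $\ell_p$ the *Lagrangians* of $\Phi$; Lemma 4.1 relates them to the usual ones. They are continuous for every $\Phi$, and $d(p)=\inf_E\ell_p$. Our regularity condition is
$$0\in\operatorname{ri}\operatorname{conv}\operatorname{Pr}_{\mathbb R^m}(\operatorname{dom}\Phi)=\operatorname{ri}\operatorname{conv}\pi(E).\tag{RC}$$
It follows from the condition used in [6], and it does not presuppose that $(P)$ is feasible. We denote the linear span of $\pi(E)$ by $Y$.

**Theorem 3.1** *Assume (RC) and $v(D)>-\infty$. Let $b_0,\dots,b_m\in[0,+\infty)$, and let $U$ be an open set containing*
$$Q=\{p\in\mathbb R^m:d(p)\ge v(D)-(b_0+\dots+b_{m-1})\}.$$
*Suppose that for every $p\in U$*
$$\omega_j(\ell_p)\le b_j\quad(0\le j<m),\qquad\tau_m(\ell_p)\le b_m .\tag{5}$$
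*Then $(D)$ has a solution, both optimal values are finite, and*
$$0\le v(P)-v(D)\le\frac{m}{m+1}\,b_0+b_1+\dots+b_m .\tag{6}$$

**Proof:** The function $\ell_p$ depends only on the orthogonal projection of $p$ onto $Y$. If $Y=\{0\}$, then $d$ is constantly equal to $v(P)<+\infty$, and we are done. If $1\le\nu=\dim Y<m$, then by Lemma 2.1 (i) the hypotheses hold on $Y$ with the numbers $b_0,\dots,b_\nu$. The conclusion in dimension $\nu$ then implies (6). So we may assume that $0\in\operatorname{int}\operatorname{conv}\pi(E)$.

There are now finitely many points of $E$ whose images under $\pi$ have $0$ in the interior of their convex hull. Evaluating $\ell_p$ at these points shows that $d(p)\to-\infty$ as $\|p\|\to\infty$. Moreover, $d$ is concave, upper semicontinuous and nowhere $+\infty$. Hence $v:=v(D)$ is finite and attained, and $Q$ is compact and convex. Put $s=b_1+\dots+b_{m-1}$.

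*Step 1: the dual functions of the path components.* For a path component $Z$ of $E$, let $d_Z(p)=\inf_Z\ell_p$. This function is concave and upper semicontinuous. We have $d=\inf_Zd_Z$, and Lemma 2.1 (ii) gives
$$d\le d_Z\le d+b_0\quad\text{on }U.\tag{7}$$
The closed convex set $Q_Z=\{d_Z\ge v-s\}$ contains the solutions of $(D)$. By (7), $Q_Z\cap U=Q_Z\cap Q$. This set is nonempty and is both open and closed in the connected set $Q_Z$. Consequently $Q_Z\subseteq Q$.

It follows that $d_Z$ attains a finite maximum $v_Z\ge v$ on a compact convex set $M_Z\subseteq Q$. By [20, Corollary 8.7.1], all upper level sets of $d_Z$ are compact.

*Step 2: for every path component $Z$,*
$$v(P)\le v_Z+b_1+\dots+b_m .\tag{8}$$
Choose $\bar p\in\operatorname{ri}M_Z$ and put $\Sigma=M_Z-\bar p$. For all sufficiently small $\varepsilon>0$, the compact convex set
$$R=\{d_Z\ge v_Z-s-m\varepsilon\}$$
lies in $U$, because these sets decrease to a subset of $Q_Z$ as $\varepsilon\downarrow0$. Fix such an $\varepsilon$. Choose a compact convex polytope $B$ with $R\subseteq\bar p+\operatorname{int}B$ and $\bar p+B\subseteq U$.

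Take a continuous function $\alpha_0:B\to[v_Z-s-m\varepsilon,\ v_Z+\varepsilon]$ which equals the right endpoint on $R-\bar p$ and the left endpoint on $\operatorname{bd}B$. Then
$$\alpha_0(t)>d_Z(\bar p+t)\ge d(\bar p+t)\qquad(t\in B).\tag{9}$$
For $0\le j\le m$ define
$$\alpha_j(t)=\alpha_0(t)+\sum_{i=1}^j(b_i+\varepsilon),\qquad F_j(t)=\{z\in Z:\ell_{\bar p+t}(z)<\alpha_j(t)\}.$$
Since $\ell_{\bar p}\ge v_Z$ on $Z$ and $\langle t,\pi(z)\rangle=\ell_{\bar p}(z)-\ell_{\bar p+t}(z)$, we have
$$\{z\in Z:\ell_{\bar p+t}(z)<v_Z\}\subseteq N(t).\tag{10}$$
We verify the assumptions of Lemma 2.3.

(a) Openness follows from continuity. To find $z_0$, choose $\kappa>0$ with $-\kappa\Sigma\subseteq\Sigma$. For $z\in Z$, the affine function $u_z(t)=\ell_{\bar p+t}(z)-v_Z$ is nonnegative on $\Sigma$. Hence
$$\kappa u_z(t)\le\kappa u_z(t)+u_z(-\kappa t)=(1+\kappa)u_z(0)\qquad(t\in\Sigma).$$
Since $\inf_{z\in Z}u_z(0)=0$, some $z_0$ satisfies $u_{z_0}<\varepsilon$ on $\Sigma$. This says that $z_0\in F_0(t)$ for $t\in\Sigma$.

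(b) For $j=0$, the space $Z$ is path connected and $F_0(t)\ne\emptyset$ by (9). For $1\le j<m$, use (5), (9) and the fact that the relative homology of $E$ is the direct sum of the contributions of its path components.

(c) On $\operatorname{bd}B$ we have $\alpha_{m-1}(t)=v_Z-\varepsilon$, so (10) applies.

(d) If $t\notin\Sigma$, then $d_Z(\bar p+t)<v_Z$. Together with (9), this shows that $\alpha'=\min\{v_Z,\alpha_{m-1}(t)\}$ exceeds $d(\bar p+t)$. Apply the inequality $\tau_m(\ell_{\bar p+t})<b_m+\varepsilon$ at the levels $\alpha_{m-1}(t)$ and $\alpha'$, and discard the part of the resulting chain that lies outside $Z$. By (10), what remains is a chain $c$ as required.

Lemma 2.3 now gives a point $(x,0,r)\in F_m(t)$. Therefore
$$v(P)\le r<\alpha_m(t)\le v_Z+b_1+\dots+b_m+(m+1)\varepsilon .$$
Letting $\varepsilon\downarrow0$ proves (8). In particular, $v(P)$ is finite.

*Step 3: comparison of the components.* Put $w=v(P)-(b_1+\dots+b_m)$ and let $\varepsilon>0$. As $Z$ ranges over the path components, the compact convex sets $\{p\in Q:d_Z(p)\ge v+\varepsilon\}$ have empty intersection. By Helly's theorem, this already holds for some components $Z_0,\dots,Z_m$, not necessarily distinct.

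Choose $p_i\in M_{Z_i}$, and let $\hat p\in Q$ be the average of $p_0,\dots,p_m$. By (7) and (8),
$$d_{Z_i}(p_i)\ge w,\qquad d_{Z_i}(p_k)\ge d(p_k)\ge d_{Z_k}(p_k)-b_0\ge w-b_0 .$$
Concavity gives $d_{Z_i}(\hat p)\ge w-\frac m{m+1}b_0$ for every $i$. For some $i$, however, $d_{Z_i}(\hat p)<v+\varepsilon$. Letting $\varepsilon\downarrow0$ proves (6). ■

The theorem of [6] also covers the case $v(D)=-\infty$. We treat this case by a condition on the sets $N(u)=\{(x,y,r)\in E:\langle u,y\rangle>0\}$. From now on we write
$$\omega_j(\Phi)=\sup_{p\in\mathbb R^m}\omega_j(\ell_p),\qquad\tau_m(\Phi)=\sup_{p\in\mathbb R^m}\tau_m(\ell_p).$$

**Theorem 3.2** *Assume that $v(D)=-\infty$ and that $\omega_j(\Phi)<+\infty$ for $0\le j\le m$. If $H_j(E,N(u))=0$ for all $u\in Y\setminus\{0\}$ and $0\le j<m$, then $v(P)=-\infty$.*

**Proof:** As before, we may assume that $Y=\mathbb R^m$. Choose $b>\max_{j\le m}\omega_j(\Phi)$ and any $\alpha\in\mathbb R$. We apply Lemma 2.3 with $Z=E$, $B=[-1,1]^m$, $\Sigma=\emptyset$ and
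$$F_j(t)=\{(x,y,r)\in E:(1-\|t\|_\infty)(r-\alpha-jb)<\langle t,y\rangle\}\qquad(0\le j\le m).$$
Condition (a) is clear. For $t\in\operatorname{bd}B$ all these sets equal $N(t)$, which gives (b) and (c) there.

For $t\in\operatorname{int}B$ we have $F_j(t)=\{\ell_p<\alpha+jb\}$, where $p=t/(1-\|t\|_\infty)$. Since $\inf\ell_p=-\infty$, every real level is allowed in Definition 2.1. Thus $\omega_j(\ell_p)<b$ gives (b), where for $j=0$ we start from the level $\alpha-b$. The inequality $\omega_m(\ell_p)<b$ gives (d) with $\partial c=\partial a$.

We obtain $v(P)<\alpha+mb$, and $\alpha$ was arbitrary. ■

**Example 3.1** *(The condition on $N(u)$ cannot be omitted.)* Let $X=\mathbb R^2$ and $m=2$. Put $\Phi(x,y)=x_2$ if $y=(\cos x_1,\sin x_1)$, and $\Phi(x,y)=+\infty$ otherwise. In the coordinates $(x_1,\ell_p,r-x_2)$, the space $E$ is $\mathbb R^2\times\mathbb R_+$. Hence all $\omega_j(\Phi)$ vanish and $v(D)=-\infty$. Condition (RC) holds, but $v(P)=+\infty$.

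**Corollary 3.1** *Each of the following assumptions implies that $v(P)=v(D)$ and that $(D)$ has a solution.*

*(i) (RC) holds, $v(D)>-\infty$, and $\omega_0(\ell_p)=\dots=\omega_{m-1}(\ell_p)=\tau_m(\ell_p)=0$ for all $p$ in an open set containing the solutions of $(D)$.*

*(ii) ([6, Corollary 3.1]) $X=\mathbb R^n$, $\Phi$ is almost convex and $0\in\operatorname{ri}\operatorname{Pr}_{\mathbb R^m}(\operatorname{dom}\Phi)$.*

**Proof:** Part (i) is Theorem 3.1 with all $b_j=0$. Under (ii), condition (RC) holds and all persistence numbers vanish by Lemma 2.2. If $v(D)>-\infty$, apply (i). Otherwise, note that for $u\in Y\setminus\{0\}$ the set $N(u)$ is a nonempty strict sublevel set of an affine function on $E$. Lemma 2.2 and Theorem 3.2 give $v(P)=-\infty$, and every $p$ solves $(D)$. ■

We next show that no smaller function of $b_0,\dots,b_m$ can replace the right-hand side of (6).

**Theorem 3.3** *Let $m\ge1$ and $b_0,\dots,b_m\in[0,+\infty)$. There is a proper lower semicontinuous function $\Phi:\mathbb R\times\mathbb R^m\to\overline{\mathbb R}$ with compact domain and $0\in\operatorname{int}\operatorname{Pr}_{\mathbb R^m}(\operatorname{dom}\Phi)$ such that $\omega_j(\Phi)=b_j$ for $0\le j\le m$, $\tau_m(\Phi)=b_m$, and*
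$$v(P)-v(D)=\frac m{m+1}\,b_0+b_1+\dots+b_m .$$

**Proof:** Identify $\mathbb R^m$ with $\{(y_0,\dots,y_m):\sum_iy_i=0\}$. Let $u_0,\dots,u_m$ be the orthogonal projections of the unit vectors of $\mathbb R^{m+1}$ onto this hyperplane, and let $\Delta$ be the simplex with these vertices. Put $s_0=0$ and $s_k=b_1+\dots+b_k$. Define $\eta=s_k$ on the relative interior of each $k$-dimensional face of $\Delta$, and $\eta=+\infty$ outside $\Delta$.

The function $\eta$ is lower semicontinuous. Its epigraph is contractible, since it deforms vertically onto $\Delta\times[s_m,+\infty)$. For an affine function $q$, put
$$\Omega(q)=\{(y,r):\eta(y)\le r<q(y)\}.$$
We claim that, for $0\le k<m$,
$$\text{every reduced $k$-cycle in }\Omega(q)\text{ bounds in }\Omega(q+b_{k+1}).\tag{11}$$

Let $\mathcal K(q)$ be the simplicial complex of the faces $\sigma$ of $\Delta$ with $\min_\sigma q>s_{\dim\sigma}$. Let $\Omega_0(q)$ be the part of $\Omega(q)$ that lies above $\mathcal K(q)$. The projection $\Omega_0(q)\to|\mathcal K(q)|$ is a homotopy equivalence. Indeed, its fibres are intervals, and $y\mapsto(y,q(y)-\varepsilon)$ is a section for small $\varepsilon>0$.

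A cycle has compact support. So, in proving (11), we may lower $q$ slightly and assume that it takes none of the values $s_0,\dots,s_m$ at a vertex. We show that $\Omega(q)$ then deformation retracts onto $\Omega_0(q)$. The set $\Omega(q)$ is the union of the relatively closed sets
$$P_\sigma=\{(y,r):y\in\sigma,\ s_{\dim\sigma}\le r<q(y)\},$$
and $\Omega_0(q)$ is the union of those with $\sigma\in\mathcal K(q)$. We remove the other sets one at a time, in order of decreasing dimension.

If $\sigma\notin\mathcal K(q)$ is a vertex, then $P_\sigma$ is empty. Otherwise choose $c\in\operatorname{ri}\sigma$ with $q(c)<s_{\dim\sigma}$. For $(y,r)\in P_\sigma$, keep $r$ fixed and move $y$ radially away from $c$ until it reaches the relative boundary of $\sigma$. Since $q(y)>q(c)$, the value of $q$ does not decrease. The motion therefore stays in $P_\sigma$ and ends in $P_{\sigma'}$ for a proper face $\sigma'$. The other remaining faces meet $\sigma$ only in its relative boundary, where nothing moves. This gives the retraction.

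It remains to fill a reduced simplicial $k$-cycle of $\mathcal K(q)$ in $\mathcal K(q+b_{k+1})$. Let $u$ be a vertex of $\Delta$ at which $q$ is largest. Adjoining $u$ to a $k$-face of $\mathcal K(q)$ gives a face of dimension at most $k+1$, on which $q$ has the same minimum. This minimum exceeds $s_k=s_{k+1}-b_{k+1}$, so the new face belongs to $\mathcal K(q+b_{k+1})$. The cone with apex $u$ thus fills the cycle, and (11) follows.

Now define
$$\Phi(i,y)=\eta(y)-b_0y_i\quad(i=0,\dots,m),\qquad\Phi(x,y)=+\infty\quad(x\notin\{0,\dots,m\}).$$
Its epigraph has $m+1$ path components. A shear identifies each of them with $\operatorname{epi}\eta$, and identifies the sublevel sets of $\ell_p$ in it with sets $\Omega(q)$. By (11) and Lemma 2.1 (iii), $\omega_j(\Phi)\le b_j$ for $1\le j\le m$. Here a component that misses a sublevel set contributes nothing in positive degrees, because it is contractible. Since $|y_i-y_k|\le1$ on $\Delta$, Lemma 2.1 (ii) gives $\omega_0(\Phi)\le b_0$.

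We have $v(P)=\eta(0)=s_m$. Since $\eta$ is nonnegative and vanishes at the vertices,
$$d(p)=\min_{i,k}\big(-b_0(u_k)_i-\langle p,u_k\rangle\big)=-\frac m{m+1}\,b_0-\max_k\langle p,u_k\rangle .$$
As $\sum_ku_k=0$, it follows that $v(D)=-\frac m{m+1}b_0$. Thus the gap has the stated value. Theorem 3.1 now forces equality in $\omega_j(\Phi)\le b_j$ for $j<m$ and in $\tau_m(\Phi)\le\omega_m(\Phi)\le b_m$. ■

Taking a single $b_j$ positive shows that none of the $m+1$ conditions in (5) can be left out.

Theorem 3.2 of [6] states that almost convexity passes from $\Phi$ to $h$. For proper $h$ with an affine minorant, the next result makes this quantitative and adds a characterization. Put
$$\beta(\Phi)=\frac m{m+1}\,\omega_0(\Phi)+\sum_{j=1}^{m-1}\omega_j(\Phi)+\tau_m(\Phi),\qquad\rho(h)=\sup_{y\in\operatorname{ri}\operatorname{conv}\operatorname{dom}h}\big(h(y)-h^{**}(y)\big).$$
The number $\beta(h)$ is defined by regarding $h$ as a perturbation function over a one-point space $X$.

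**Theorem 3.4** *Suppose that $h$ is proper and has an affine minorant. Then*

*(i) $\rho(h)\le\beta(\Phi)$;*

*(ii) $\rho(h)\le\beta(h)\le m\,\rho(h)$;*

*(iii) $h$ is almost convex if and only if $\beta(h)=0$. In particular, $h$ is almost convex whenever $\beta(\Phi)=0$.*

**Proof:** (i). We may assume that $\beta(\Phi)<+\infty$. Let $\bar y\in\operatorname{ri}\operatorname{conv}\operatorname{dom}h$. The function $(x,y)\mapsto\Phi(x,\bar y+y)$ satisfies (RC). It has the same persistence numbers as $\Phi$, since the epigraph is translated and each Lagrangian changes by a constant. Its primal and dual values are $h(\bar y)$ and $h^{**}(\bar y)>-\infty$. Apply Theorem 3.1 with $U=\mathbb R^m$.

(ii). The first inequality is a case of (i). For the second, assume that $\rho=\rho(h)$ is finite. By [20, Lemma 7.3 and Corollary 7.4.1],
$$W:=\operatorname{ri}(\operatorname{epi}h^{**})=\{(y,r):y\in\operatorname{ri}\operatorname{conv}\operatorname{dom}h,\ r>h^{**}(y)\}.$$
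Hence
$$W+(0,\rho)\subseteq\operatorname{epi}h\subseteq\operatorname{cl}W.\tag{12}$$
Given $p$ and $\alpha>d(p)$, choose $\bar z=(\bar y,\bar r)\in W$ with $\bar r-\langle p,\bar y\rangle<\alpha$. Move each $z\in\operatorname{epi}h$ vertically to $z+(0,\rho)$, and then along a segment to $\bar z+(0,\rho)$. By (1) and (12), this contracts $\operatorname{epi}h$ within itself. It also contracts $\{\ell_p<\alpha\}$ within $\{\ell_p<\alpha+\rho\}$. Lemma 2.1 gives $\omega_0(h)=0$, $\omega_j(h)\le\rho$ for $j\ge1$, and $\tau_m(h)\le\rho$.

(iii). If $h$ is almost convex, then $\beta(h)=0$ by Lemma 2.2. If $\beta(h)=0$ or $\beta(\Phi)=0$, then $\rho(h)=0$, and (12) shows that $\operatorname{epi}h$ is almost convex. ■

Topological tests for convexity go back to Aumann [2], and a test by persistent homology appears in [22]. The elementary inequality $\beta(h)\le m\rho(h)$ is analogous to the bound in [3, Theorem 5.5], where persistence is controlled by the distance to the convex hull. Theorem 3.1 supplies an estimate in the opposite direction.

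## 4 Applications: gap estimates for the Lagrange, Fenchel-Lagrange and Fenchel duals

The duality theorems of [6, Section 4] follow from Corollary 3.1 (ii), as shown there. We now allow part of the data to be continuous but otherwise arbitrary, and express (5) through the usual Lagrangian on $X$.

All three duals fit into one scheme. Let $f:X\to\mathbb R$ and $G:X\to\mathbb R^m$ be continuous, and let $g:\mathbb R^m\to\overline{\mathbb R}$ be proper and almost convex. Put
$$\Phi(x,y)=f(x)+g(G(x)+y),\qquad L_p(x)=f(x)+\langle p,G(x)\rangle .$$
The problems of Section 3 become
$$(P^c)\quad\inf_{x\in X}\{f(x)+g(G(x))\},\qquad\qquad(D^c)\quad\sup_{p\in\mathbb R^m}\Big\{\inf_{x\in X}L_p(x)-g^*(p)\Big\}.$$

**Lemma 4.1** *If $p\in\operatorname{dom}g^*$, then $\ell_p$ and $L_p$ have the same numbers $\omega_j$ and $\tau_j$. If $p\notin\operatorname{dom}g^*$, then all these numbers vanish for $\ell_p$.*

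**Proof:** The map $(x,y,r)\mapsto(x,G(x)+y,r-f(x))$ is a homeomorphism from $E$ onto $X\times\operatorname{epi}g$. It transforms $\ell_p$ into $L_p(x)+\lambda(\xi)$, where $\lambda(\xi)=s-\langle p,w\rangle$ for $\xi=(w,s)\in\operatorname{epi}g$.

Let $\mu=\inf\lambda=-g^*(p)$. The intervals $(\lambda(\xi),+\infty)$ with $\xi\in\operatorname{ri}(\operatorname{epi}g)$ cover $(\mu,+\infty)$. A subordinate partition of unity gives a continuous map $\zeta:(\mu,+\infty)\to\operatorname{ri}(\operatorname{epi}g)$ with $\lambda(\zeta(t))<t$.

The projection onto $X$ maps $\{\ell_p<\alpha\}$ onto $\{L_p<\alpha-\mu\}$ and has the section $x\mapsto(x,\zeta(\alpha-L_p(x)))$. By (1), moving $\xi$ along a segment to this section stays in $\{\ell_p<\alpha\}$. So this restriction of the projection is a homotopy equivalence. The projection $X\times\operatorname{epi}g\to X$ is also one, since $\operatorname{epi}g$ is star-shaped.

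If $\mu$ is finite, the projection therefore identifies all groups and maps in Definition 2.1, with the levels shifted by $\mu$. If $\mu=-\infty$, it gives $H_j(E,\{\ell_p<\alpha\})\cong H_j(X,X)=0$. ■

**Theorem 4.1** *Assume that $\operatorname{ri}(\operatorname{dom}g)\cap\operatorname{ri}\operatorname{conv}G(X)\ne\emptyset$ and $v(D^c)>-\infty$. Let $b_0,\dots,b_m\in[0,+\infty)$, and let $U$ be an open set containing the set $Q$ of Theorem 3.1. Suppose that*
$$\omega_j(L_p)\le b_j\quad(0\le j<m),\qquad\tau_m(L_p)\le b_m$$
*for all $p\in U\cap\operatorname{dom}g^*$. Then $(D^c)$ has a solution and*
$$v(P^c)-v(D^c)\le\frac m{m+1}\,b_0+b_1+\dots+b_m .$$

**Proof:** We have $\pi(E)=\operatorname{dom}g-G(X)$. The set $\operatorname{dom}g$ is almost convex by [6, Lemma 2.4]. Hence [20, Corollary 6.6.2] gives
$$\operatorname{ri}\operatorname{conv}\pi(E)=\operatorname{ri}(\operatorname{dom}g)-\operatorname{ri}\operatorname{conv}G(X),$$
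and (RC) holds. Apply Lemma 4.1 and Theorem 3.1. ■

### 4.1 The Lagrange and Fenchel-Lagrange duals

Let $K\subseteq\mathbb R^m$ be a nonempty convex cone with dual cone $K^*$, and let $g=\delta_{-K}$. Then $\operatorname{dom}g^*=K^*$, and Theorem 4.1 applies to the pair
$$(P^1)\quad\inf\{f(x):x\in X,\ G(x)\in-K\},\qquad\qquad(D_L)\quad\sup_{p\in K^*}\inf_{x\in X}L_p(x).$$
Two consequences can be stated without homology.

**Corollary 4.1** *Assume that $0\in\operatorname{ri}\operatorname{conv}G(X)+\operatorname{ri}K$ and $v(D_L)>-\infty$, and let $b\ge0$.*

*(i) Let $m=1$ and let $X$ be path connected. Suppose that the following holds for all $p\in K^*$ in a neighbourhood of the dual solution set: each $x\in X$ can be joined to each nonempty strict sublevel set of $L_p$ by a path on which $L_p\le L_p(x)+b$. Then $v(P^1)-v(D_L)\le b$.*

*(ii) Let $X$ be contractible. Suppose that for each $p\in K^*$ there is a continuous function $\varphi_p$ whose nonempty strict sublevel sets are contractible and which satisfies $\varphi_p\le L_p\le\varphi_p+b$. Then $v(P^1)-v(D_L)\le mb$.*

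**Proof:** (i). We have $\omega_0(L_p)=0$. Let $\alpha\ge\alpha'>\inf L_p$, and let $a$ be a $1$-chain with $\partial a=\sum_in_ix_i$, where $L_p(x_i)<\alpha$. Join each $x_i$ to $\{L_p<\alpha'\}$ by a path $\gamma_i$ as in the hypothesis. The chain $c=-\sum_in_i\gamma_i$ lies in $\{L_p<\alpha+b\}$, and $\partial a-\partial c$ lies in $\{L_p<\alpha'\}$. Thus $\tau_1(L_p)\le b$. Apply Theorem 4.1, noting that $Q$ is the dual solution set.

(ii). Lemma 2.1 gives $\omega_0(L_p)=0$ and $\tau_j(L_p)\le\omega_j(L_p)\le b$ for $j\ge1$. Apply Theorem 4.1. ■

In (ii), nothing is assumed about the dependence of $\varphi_p$ on $p$.

**Example 4.1** *(An exact estimate with disconnected sublevel sets.)* For $b>0$, minimize
$$f(x)=(x_2-x_1^2)^2+b\cos^2x_1$$
over $\mathbb R^2$ subject to $x_1=0$. The function $\varphi_p(x)=(x_2-x_1^2)^2+px_1$ is convex in the coordinates $(x_1,x_2-x_1^2)$. So Corollary 4.1 (ii) bounds the gap by $b$. This is exact, since $v(P^1)=b$ and $v(D_L)=0$. Here $f-f^{**}$ is unbounded on the $x_2$-axis. Moreover, for small $p\ne0$ every strict sublevel set of $L_p$ is disconnected.

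**Example 4.2** *(The dual solutions alone do not suffice.)* Minimize $(x^2-1)^2$ over $\mathbb R$ subject to $x=0$. The only dual solution is $p=0$, and $L_0$ satisfies the path condition of Corollary 4.1 (i) with $b=0$. Nevertheless the gap is $1$. Hence the open set $U$ in Theorem 3.1 cannot be replaced by $Q$.

**Example 4.3** *(One quadratic constraint.)* Let $X=\mathbb R^n$ and $m=1$, and let $f$ and $G$ be quadratic. If $L_p$ is bounded below, it is convex. Otherwise every point is the origin of a ray along which $L_p$ decreases to $-\infty$. So the path condition holds with $b=0$. Under its standing assumptions, Corollary 4.1 (i) thus recovers the known absence of a gap associated with the S-lemma [18]. These problems need not be almost convex.

For the Fenchel-Lagrange dual, let $X\subseteq\mathbb R^n$ be any nonempty set. Consider the minimization of a proper almost convex function $F:\mathbb R^n\to\overline{\mathbb R}$ subject to $x\in X$ and $G(x)\in-K$, with $G$ continuous. In the scheme above, take $f=0$, the inner map $x\mapsto(x,G(x))$ and the outer function $(u,w)\mapsto F(u)+\delta_{-K}(w)$. The latter is almost convex by [6, Lemma 2.3]. The dual is
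$$(D_{FL})\qquad\sup_{u^*\in\mathbb R^n,\ p\in K^*}\Big\{-F^*(u^*)+\inf_{x\in X}\big[\langle u^*,x\rangle+\langle p,G(x)\rangle\big]\Big\}.$$
Suppose that its value is not $-\infty$ and that $\operatorname{ri}(\operatorname{dom}F)\times(-\operatorname{ri}K)$ meets $\operatorname{ri}\operatorname{conv}\{(x,G(x)):x\in X\}$. Then Theorem 4.1 applies with $n+m$ in place of $m$. It bounds the gap by the persistence numbers of the functions in square brackets, taken for $u^*\in\operatorname{dom}F^*$ and $p\in K^*$.

### 4.2 The Fenchel dual

Let $f:\mathbb R^n\to\overline{\mathbb R}$ be proper, let $g:\mathbb R^m\to\overline{\mathbb R}$ be proper and almost convex, and let $A:\mathbb R^n\to\mathbb R^m$ be linear. Consider
$$(P^2)\quad\inf_{x\in\mathbb R^n}\{f(x)+g(Ax)\},\qquad\qquad(D_F)\quad\sup_{p\in\mathbb R^m}\{-f^*(-A^*p)-g^*(p)\}.$$

**Corollary 4.2** *Suppose that the restriction of $f$ to its domain is continuous, that $v(D_F)>-\infty$, and that*
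$$\operatorname{ri}(\operatorname{dom}g)\cap A(\operatorname{ri}\operatorname{conv}\operatorname{dom}f)\ne\emptyset .$$
*Let $b_0,\dots,b_m\in[0,+\infty)$ be such that, on the space $\operatorname{dom}f$,*
$$\omega_j\big(f+\langle A^*p,\cdot\rangle\big)\le b_j\qquad(0\le j\le m,\ p\in\operatorname{dom}g^*).$$
*Then $(D_F)$ has a solution and $v(P^2)-v(D_F)\le\frac m{m+1}b_0+b_1+\dots+b_m$.*

**Proof:** Apply Theorem 4.1 with $X=\operatorname{dom}f$, $G=A$ and $U=\mathbb R^m$, using Lemma 2.1 (i). The regularity conditions agree by [20, Theorem 6.6]. ■

Only linear tilts of $f$ from the range of $A^*$ and homology in degrees at most $m$ enter this bound, however large $n$ is.
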